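\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rn}{\mathcal{R}_n}

\title{Exact minimax rate of deep learning on the variable exponent Besov space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression when the Besov smoothness $s(x)$ of the target varies with the location $x$. Tsuji and Suzuki bounded the estimation error of deep ReLU networks for one family of smoothness functions, without a matching lower bound. We determine the minimax rate up to constants for every log-H\"older smoothness function and for a large class of discontinuous ones. Least squares over fully connected networks of constant depth, with parameters bounded by one, attains this rate. It still does so when the architecture is selected from the data. For the family of Tsuji and Suzuki, the rate is strictly faster than their bound for all values of the parameters. In general, the gain over constant smoothness can exceed every power of $\log n$ and can depend on the fine index $q$. We also extend the superiority of deep learning over linear estimators to all $0<p\le\infty$.
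\end{abstract}

\section{Introduction}
One explanation for the success of deep learning is that a network can spend its capacity where the target is hard to learn. Nonparametric regression gives a way to test this explanation. We observe
\begin{equation}\label{model}
Y_i=f^\circ(X_i)+\epsilon_i\qquad(i=1,\ldots,n),
\end{equation}
where $f^\circ$ belongs to a class $\F$ of functions on $\Omega=[0,1]^d$. An estimator $\hat f$ is judged by its estimation error
\[
R(\hat f,\F)=\sup_{f^\circ\in\F}\E\|\hat f-f^\circ\|_{L_2(P_X)}^2 ,
\]
and the benchmark is the minimax risk $\inf_{\hat f}R(\hat f,\F)$.

For constant smoothness $s_*$, the benchmark has order $\rho_n=n^{-2s_*/(2s_*+d)}$. ReLU networks attain it up to logarithms on H\"older balls \citep{SH} and Besov balls \citep{Suz}. \citet{Nag} recently removed the logarithms for H\"older balls. \citet{TS} brought the variable exponent Besov space $B^{s(x)}_{p,q}$ into this problem. They considered
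\begin{equation}\label{power}
s(x)=s_*+\beta\|x-c\|_2^\alpha\qquad(\alpha,\beta>0,\ c\in\Omega)
\end{equation}
with $s_*>\nu:=d(1/p-1/2)_+$. Their main result (Theorem 4.2 there) bounds the estimation error of deep learning by a constant times
\begin{equation}\label{old}
\rho_n\,(\log n)^{-\frac{2(s_*d-\nu d-3\alpha s_*)}{(2s_*+d)\alpha}}(\log\log n)^{\frac{2d(s_*-\nu)}{(2s_*+d)\alpha}} .
\end{equation}
Their lower bound identifies only the exponent of $n$. The whole effect of variable smoothness lies in the remaining factor, so the size of this effect was left undetermined, even for \eqref{power}.

This paper finds the remaining factor for a general $s(x)$ and shows that deep learning attains it. Table~\ref{tab} compares the results.

\begin{table}[tb]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Reference & Function class & Estimation error & Exact order\\ \hline\hline
\citet{Suz} & Besov, constant $s$ & $\rho_n(\log n)^3$ & no\\ \hline
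\citet{Nag} & H\"older, constant $s$ & $\rho_n$ & yes\\ \hline
\citet{TS} & Besov, $s(x)$ as in \eqref{power} & \eqref{old} & no\\ \hline
Corollary~\ref{cor:power} & Besov, $s(x)$ as in \eqref{power} & \eqref{new} & yes\\ \hline
Theorem~\ref{thm:main} & Besov, general $s(x)$ & $\Rn$ (Definition~\ref{def:M}) & yes\\ \hline
\end{tabular}
\caption{Estimation errors of ReLU networks. The last column records whether the bound matches the minimax risk up to constants.}\label{tab}
\end{table}

We obtain the following results.
\begin{itemize}
\item We define a rate $\Rn$ from the distribution of the values of $s(x)$ and prove that it is the minimax rate. A least squares network of constant depth attains it, and sample splitting attains it without knowledge of $s(\cdot)$, $p$ or $q$ (Theorem~\ref{thm:main}).
\item For \eqref{power}, the minimax rate is
\begin{equation}\label{new}
n^{-\frac{2s_*}{2s_*+d}}(\log n)^{-\frac{2d(s_*+d/2-d/p)}{(2s_*+d)\alpha}} ,
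\end{equation}
which is always of smaller order than \eqref{old}. For every log-H\"older $s(x)$ we give a closed formula (Theorem~\ref{thm:closed}). Unlike the classical rate, it can depend on $q$.
\item When $c$ is unknown, deep learning beats every linear estimator by an unbounded factor, for all $p$ and $\alpha$. For $p\ge2$ we find the exact order of this factor (Theorem~\ref{thm:linear}). A separation was previously known for $p<2$, and for $p=2$ with $\alpha<d/3$.
\end{itemize}

\section{Mathematical preparations}

\subsection{Notation}
We write $|A|$ for Lebesgue measure, $\#A$ for cardinality and $\|\cdot\|_p$ for the quasi-norm of $L_p(\Omega)$. The family $\D_k$ consists of the half-open dyadic subcubes of $\Omega$ of side $2^{-k}$, and $k$ is called their level. The boundary of $\Omega$ is ignored. We put $\bar p=\min\{p,1\}$, so that $\|\cdot\|_p^{\bar p}$ is subadditive. For nonnegative sequences and $\varepsilon>0$, we have
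\begin{equation}\label{conv}
x_k^{\bar p}\lesssim\sum_j\bigl(2^{-\varepsilon|j-k|}y_j\bigr)^{\bar p}\ \text{ for all }k
\quad\Longrightarrow\quad \|x\|_{\ell_q}\lesssim\|y\|_{\ell_q}.
\end{equation}
This follows from Young's inequality if $q\ge\bar p$, and from subadditivity of $t^{q/\bar p}$ otherwise.

\subsection{Nonparametric regression}
In \eqref{model}, the $X_i$ are i.i.d.\ with a bounded density $p_X$ on $\Omega$. The $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, independent of the $X_i$. We use two standard tools. Let $\mathcal N(\delta,\mathcal H)$ denote the covering number in the supremum norm.

\begin{lemma}[{\citealp[Lemma 4]{SH}; \citealp[Lemma 2.1]{TS}}]\label{lem:oracle}
Suppose that $f^\circ$ and all members of $\mathcal H$ are bounded by $F\ge1$, that $0<\delta\le1$, and that $\mathcal N(\delta,\mathcal H)\ge3$. A least squares estimator $\hat f$ over $\mathcal H$ satisfies
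\[
\E\|\hat f-f^\circ\|_{L_2(P_X)}^2\lesssim\inf_{h\in\mathcal H}\|h-f^\circ\|_{L_2(P_X)}^2+(F^2+\sigma^2)\frac{\log\mathcal N(\delta,\mathcal H)}{n}+\delta(F+\sigma).
\]
\end{lemma}

\begin{lemma}[Assouad's bound]\label{lem:assouad}
Let $\varphi_1,\ldots,\varphi_N$ be orthonormal in $L_2(\Omega)$ and vanish outside a set on which $p_X\ge p_0>0$. Let $f^\circ=a\sum_j\xi_j\varphi_j$ with independent uniform signs $\xi_j$, where $a^2\le\sigma^2/(4n\|p_X\|_\infty)$. Then the risk of every estimator, averaged over the signs, is at least $p_0a^2N/4$.
\end{lemma}
\begin{proof}
The laws of the data for two sign vectors that differ in one place have Kullback--Leibler divergence at most $2na^2\|p_X\|_\infty/\sigma^2\le1/2$. By Pinsker's inequality, the sign of $\langle\hat f,\varphi_j\rangle$ misses that of $a\xi_j$ with probability at least $1/4$. Bessel's inequality finishes the proof.
\end{proof}

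\subsection{Variable exponent Besov space}
Let $0<p,q\le\infty$, and let $s:\Omega\to\mathbb R$ be bounded and measurable with essential infimum $s_*$. After a change on a null set, we have $s\ge s_*$ everywhere. Put $r=\lfloor\sup s\rfloor+1$. Let $\Delta_h^rf(x)$ be the $r$-th difference with step $h$, taken to be zero unless $x$ and $x+rh$ lie in $\Omega$. We use the norm of \citet{TS}.

\begin{definition}
Put $\omega^*(f,t)=\sup_{\|h\|_2\le t}\|t^{-s(\cdot)}\Delta_h^rf\|_p$ and
\[
\|f\|_{B^{s(x)}_{p,q}}=\|f\|_p+\Bigl(\int_0^1\omega^*(f,t)^q\frac{dt}{t}\Bigr)^{1/q},
\]
where the last term is $\sup_{t>0}\omega^*(f,t)$ if $q=\infty$. For a fixed $F\ge1$, the target class is
\[
\F=\{f:\ \|f\|_{B^{s(x)}_{p,q}}\le1,\ \|f\|_\infty\le F\}.
\]
\end{definition}

We have $\omega^*(f,t)\le\lambda^r\omega^*(f,t')$ for $t\le t'\le\lambda t$. Also $\omega^*(f,t)\lesssim\|f\|_p$ for $t\gtrsim1$. Hence
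\begin{equation}\label{discrete}
\|f\|_{B^{s(x)}_{p,q}}\asymp\|f\|_p+\|(w_k(f))_{k\ge0}\|_{\ell_q},\qquad
w_k(f):=\sup_{\|h\|_\infty\le2^{-k}}\|2^{ks(\cdot)}\Delta_h^rf\|_p .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $s_*>\nu=d(1/p-1/2)_+$. Moreover, there are $C_0\ge1$ and $\gamma\in(0,d)$ such that, for each $k\ge1$, all but at most $C_02^{k(d-\gamma)}$ cubes $Q\in\D_k$ satisfy
\[
\sup_Qs-\inf_Qs\le C_0/k .
\]
Cubes that satisfy this inequality are called regular.
\end{assumption}

The condition on cubes holds if $s$ is log-H\"older continuous, that is, if $|s(x)-s(y)|\lesssim1/\log(e+\|x-y\|_2^{-1})$. It also holds if $s$ is log-H\"older on each of finitely many Lipschitz domains that partition $\Omega$, and if $s$ is any bounded monotone function of $x_1$.

\subsection{Effective dimension}
For $i=0,1,\ldots$, define the quantiles $s_i=\min\{t:|\{s\le t\}|\ge2^{-i}\}$. Then $s_i\downarrow s_*$ and $|\{s<s_i\}|\le2^{-i}$. Put
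\[
\tau_i=\frac{2d}{2s_i+d},\qquad\tau=\frac{2d}{2s_*+d},\qquad
\mu=s_*+\frac d2-\frac dp>0,\qquad\theta=1-\frac\tau p=\frac{2\mu}{2s_*+d}\in(0,1].
\]

\begin{definition}\label{def:M}
For $T>0$, the effective dimension is
\[
M(T)=\sup\Bigl\{\sum_{i\ge0}2^{-i}\bigl(2^{i/p}b_i\bigr)^{\tau_i}:\ b_i\ge0,\ \|b\|_{\ell_q}\le T\Bigr\}.
\]
The associated rate is $\Rn=M(\sqrt n)/n$.
\end{definition}

To interpret this, place wavelets of level $k$ with unit coefficients on a set of measure $2^{-i}$ where $s\approx s_i$. Their sum has norm about $b_i=2^{k(s_i+d/2)-i/p}$, and their number is about $2^{kd-i}=2^{-i}(2^{i/p}b_i)^{\tau_i}$. Thus $M(T)$ counts how many coefficients of size $1/T$ fit in the unit ball.

Put $m_i=2^{-i}(2^{i/p}T)^{\tau_i}$. The definition immediately gives
\begin{gather}
\lambda^{\tau_0}M(T)\le M(\lambda T)\le\lambda^\tau M(T)\qquad(\lambda\ge1),\label{scale}\\
\sup_im_i\le M(T)\le\sum_im_i,\qquad2^{-i}T^{\tau_i}\le m_i\le2^{-\theta i}T^{\tau_i}.\label{mi}
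\end{gather}
In particular, $M$ is continuous and strictly increasing, and $M(T)=T^{\tau-o(1)}$ as $T\to\infty$. We call a quantity \emph{negligible} if it is $O(T^{\tau-\varepsilon})$ for some $\varepsilon>0$. Such a quantity is $o(M(T))$. We define the real number $k_*$ by
\[
2^{k_*(s_*+d/2)}=T,\qquad\text{so that}\qquad2^{k_*d}=T^\tau .
\]

Constants never depend on $n$, $T$, the network width or the target function. Up to and including Theorem~\ref{thm:main}, they depend on $s(\cdot)$ only through $s_*,r,C_0,\gamma$ and a null sequence that dominates $s_i-s_*$. For \eqref{power}, they are therefore uniform in $c$.

\section{Approximation theory for a general smoothness function}

\subsection{Lower bound of approximation error}
Fix a compactly supported $\psi\in C^r(\mathbb R^d)$ such that the functions $\psi_{k,j}=2^{kd/2}\psi(2^k\cdot-j)$, for $k\ge0$ and $j\in\mathbb Z^d$, are orthonormal. A tensor power of a sufficiently smooth wavelet of \citet{Dau} has this property.

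Let $A$ be a union of cubes of $\D_l$. Let $\Lambda_{k,l}(A)$ be the set of $j$ such that $\psi_{k,j}$ is supported in the concentric cube of half the side length of one of these cubes. If $l\le k/2$ and $k$ is large, then $\#\Lambda_{k,l}(A)\asymp2^{kd}|A|$. Put $u_0=(\lfloor s_*\rfloor+1-s_*)/2$ and $\varepsilon_0=\min\{u_0,s_*/2\}$. The next lemma extends the estimate for a single B-spline in \citet[Lemma A.2]{TS}.

\begin{lemma}\label{lem:block}
Let $k$ be large, $l\le ks_*/(2r)$ and $\bar s:=\sup_As\le s_*+u_0$. Let $g=\sum_{j\in\Lambda_{k,l}(A)}\xi_j\psi_{k,j}$ with $|\xi_j|\le1$. Then $\|g\|_\infty\lesssim2^{kd/2}$ and
\[
w_m(g)\lesssim2^{k(\bar s+d/2)}|A|^{1/p}\,2^{-\varepsilon_0|m-k|}\qquad(m\ge0).
\]
\end{lemma}
\begin{proof}
The supports have bounded overlap. Hence $\|g\|_\infty\lesssim2^{kd/2}$, and the derivatives of $g$ of order $r$ are $O(2^{kd/2+kr})$. For $\|h\|_\infty\le2^{-m}$, it follows that
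\[
|\Delta_h^rg|\lesssim2^{kd/2}\min\{1,2^{(k-m)r}\}.
\]
Moreover, $\Delta_h^rg$ vanishes outside a set of measure at most $(r+1)|A|$.

If $2^m>4r2^l$, then $\|rh\|_\infty<2^{-l}/4$, so $\Delta_h^rg$ vanishes outside $A$. On $A$ we have $2^{ms(x)}\le2^{k\bar s}2^{(m-k)\bar s}$. The claim follows from $s_*\le\bar s\le r-u_0$.

If $2^m\le4r2^l$, then $m<k$. At every $x\in\Omega$ we then have
\[
2^{ms(x)}\lesssim2^{lr}\le2^{ks_*/2}\le2^{k\bar s}2^{-\varepsilon_0(k-m)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cube}
Fix $u\in(0,u_0]$. There are $c_0,c_1>0$ with the following properties for all large $T$.
\begin{itemize}
\item[(i)] There are $N\gtrsim M(T)$ orthonormal functions $\varphi_j$, vanishing outside $\{s\le s_*+u\}$, such that $c_0T^{-1}\sum_j\xi_j\varphi_j\in\F$ whenever all $|\xi_j|\le1$.
\item[(ii)] Every $\mathcal H\subset L_2(\Omega)$ with $\log\#\mathcal H\le c_1M(T)$ satisfies $\sup_{f\in\F}\inf_{h\in\mathcal H}\|f-h\|_2^2\gtrsim M(T)/T^2$.
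\end{itemize}
\end{theorem}
\begin{proof}
Put $l=\lfloor k_*s_*/(4r)\rfloor$ and $\delta=\min\{s_*,\gamma s_*/(8r)\}$. Choose $b$ with $\|b\|_{\ell_q}\le T$ such that the numbers $z_i=(2^{i/p}b_i)^{\tau_i}$ satisfy $\sum_i2^{-i}z_i\ge M(T)/2$. Discard every index with
\[
i>\delta k_*,\qquad s_i>s_*+u/2,\qquad\text{or}\qquad z_i<2^{d(k_*/2+1)}.
\]
By $2^{-i}z_i\le m_i$ and \eqref{mi}, the first two groups contribute a negligible amount. The third contributes $O(T^{\tau/2})$.

For the other indices, put $k_i=\lfloor d^{-1}\log_2z_i\rfloor$. Among indices with the same $k_i$, keep only the smallest. This reduces $\sum2^{k_id-i}$ by a factor of at most two. We obtain a finite set $I$ on which the $k_i$ are distinct and
\begin{equation}\label{levels}
\sum_{i\in I}2^{k_id-i}\gtrsim M(T),\qquad2^{k_i(s_i+d/2)-i/p}\le b_i,\qquad\frac{k_*}2\le k_i\le\Bigl(1+\frac\delta d\Bigr)k_* .
\end{equation}
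The last inequality uses $z_i\le2^iT^\tau$.

The irregular cubes of $\D_l$ cover a set of measure at most $C_02^{-l\gamma}\lesssim2^{-2\delta k_*}$. This is $o(2^{-i})$ uniformly in $i\in I$, and so is the volume $2^{-ld}$ of one cube. We can therefore choose a union $A_i$ of regular cubes of $\D_l$, each meeting $\{s\le s_i\}$, with $2^{-i-1}\le|A_i|\le2^{-i}$. On $A_i$ we have $s\le s_i+C_0/l\le s_*+u$.

Take as the orthonormal system all $\psi_{k_i,j}$ with $i\in I$ and $j\in\Lambda_{k_i,l}(A_i)$. By \eqref{levels}, its size is $\gtrsim M(T)$. Let $g=\sum_{i\in I}g_i$ be a linear combination with coefficients in $[-1,1]$, where $g_i$ is the part of level $k_i$. Since $k_i/l\lesssim1$, Lemma~\ref{lem:block} and \eqref{levels} give
\[
w_m(g_i)\lesssim b_i2^{-\varepsilon_0|m-k_i|}.
\]
The $k_i$ are distinct, so \eqref{conv} yields $\|(w_m(g))_m\|_{\ell_q}\lesssim T$. Also $\|g\|_\infty\lesssim\sum_i2^{k_id/2}\lesssim2^{k_*(d+\delta)/2}\le T$. Now (i) follows from \eqref{discrete}.

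By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsy}, the cube in (i) has at least $2^{N/8}$ vertices whose pairwise squared distances are $\gtrsim N/T^2$. If $c_1$ is small, two of them have the same nearest element in $\mathcal H$. This proves (ii).
\end{proof}

\subsection{Upper bound of approximation error}
Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each variable. For $f\in\F$ and a dyadic cube $Q$, put
\[
e(Q)=\inf_{P\in\mathcal P}\|f-P\|_{L_2(Q)},\qquad s_Q=\inf_Qs .
\]
In the manner of \citet{BS}, we split a cube whenever $e(Q)>1/T$. Our task is to count the splits.

\begin{lemma}\label{lem:local}
For $f\in\F$, the numbers $a_k=\bigl\|\bigl(2^{k(s_Q+d/2-d/p)}e(Q)\bigr)_{Q\in\D_k}\bigr\|_{\ell_p}$ satisfy $\|(a_k)_{k\ge0}\|_{\ell_q}\lesssim1$.
\end{lemma}
See Appendix~\ref{app:local} for the proof.

\begin{theorem}\label{thm:count}
For $f\in\F$ and $T>0$, let $\mathcal I_T$ be the set of dyadic cubes with $e(Q)>1/T$. Then $\#\mathcal I_T\lesssim M(T)$. The level $k$ of any cube in $\mathcal I_T$ satisfies $2^{k\mu}\lesssim T$.
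\end{theorem}
\begin{proof}
The bound on levels follows from $a_k\lesssim1$. The set $\mathcal I_T$ grows with $T$ and is empty for $T\le1/F$. It therefore suffices to count for large $T$.

We first count the regular cubes. Let $E_k$ be the union of the regular cubes in $\mathcal I_T\cap\D_k$. If $E_k\ne\emptyset$, define $i=i(k)\ge2$ by $2^{1-i}<|E_k|\le2^{2-i}$. Then $s\ge s_i$ on a subset of $E_k$ of measure at least $2^{-i}$. By regularity,
\[
Ta_k\ge2^{-C_0}\|2^{k(s(\cdot)+d/2)}\|_{L_p(E_k)}\ge2^{-C_0}2^{k(s_i+d/2)-i/p}.
\]
For each value $i$ that occurs, let $k(i)$ be the largest $k$ with $i(k)=i$, and put $b_i=2^{k(i)(s_i+d/2)-i/p}$. Put $b_i=0$ for all other $i$. The $k(i)$ are distinct, so Lemma~\ref{lem:local} gives $\|b\|_{\ell_q}\lesssim T$. By \eqref{scale}, the number of regular cubes in $\mathcal I_T$ is
\[
\sum_k2^{kd}|E_k|\le8\sum_{i:\,b_i>0}2^{k(i)d-i}=8\sum_i2^{-i}(2^{i/p}b_i)^{\tau_i}\lesssim M(T).
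\]

We next show that the other cubes are negligible in number. Put $k'=(1+\gamma/d)k_*$. The number of irregular cubes of level at most $k'$, together with $\Omega$, is
\[
O\bigl(2^{k'(d-\gamma)}\bigr)=O\bigl(2^{k_*(d-\gamma^2/d)}\bigr),
\]
which is negligible. If $p<\infty$, then $a_k\lesssim1$ gives
\[
\#(\mathcal I_T\cap\D_k)\lesssim(T2^{-k\mu})^p=T^\tau2^{-(k-k_*)\mu p},
\]
and the sum over $k>k'$ is negligible. If $p=\infty$, all levels in $\mathcal I_T$ are at most $k_*+O(1)<k'$.
\end{proof}

\section{Approximation and estimation by deep learning}

\subsection{Approximation error}
Let $\eta(t)=\max\{t,0\}$ act coordinatewise. Let $\Phi(L,W)$ consist of the functions
\[
(A^{(L)}\eta(\cdot)+b^{(L)})\circ\cdots\circ(A^{(2)}\eta(\cdot)+b^{(2)})\circ(A^{(1)}x+b^{(1)})
\]
from $\Omega$ to $\mathbb R$ with hidden layers of width $W\ge d$ and all parameters in $[-1,1]$. Let $\Psi(L,W)$ be the class obtained by clipping their values to $[-F,F]$. This is the class of \citet{TS} with $B=1$ and no sparsity constraint. By \citet[Theorem 2.1]{OB},
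\begin{equation}\label{cover}
\log\mathcal N(\delta,\Psi(L,W))\lesssim W^2L\log\bigl((W+1)^L/\delta\bigr)\qquad(0<\delta<1/2).
\end{equation}

\begin{theorem}\label{thm:approx}
There is a constant $L_0$ such that the following holds for each fixed $L\ge L_0$. For large $W$, define $T$ by $M(T)=W^2\log W$. Then
\[
\sup_{f\in\F}\ \inf_{\tilde f\in\Psi(L,W)}\|f-\tilde f\|_2^2\asymp M(T)/T^2 .
\]
\end{theorem}

Appendix~\ref{app:approx} contains the proof. The difficulty is that the partition of Theorem~\ref{thm:count} may have about $W^2\log W$ cells, while the network has only $O(W^2)$ parameters. We cut the partition tree into $O(W^2)$ blocks. These are so small that few different blocks exist, and one shared table can describe all of them.

\subsection{Estimation error}
The following theorem is our main result. Recall that $\Rn=M(\sqrt n)/n$.

\begin{theorem}\label{thm:main}
Let $0<p,q\le\infty$, let Assumption~\ref{ass} hold, and let $n$ be large.
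\begin{itemize}
\item[(i)] Fix $L\ge L_0$ and let $W\asymp(n\Rn/\log n)^{1/2}$. A least squares estimator $\hat f$ over $\Psi(L,W)$ satisfies
\[
R(\hat f,\F)\lesssim\Rn .
\]
\item[(ii)] On the first half of the sample, compute a least squares estimator over $\Psi(L,W)$ for all $2\le L\le n$ and $d\le W\le n$. Among these functions and the constants $0,\pm1$, let $\hat f_{\rm ad}$ have the smallest squared error on the second half. This estimator does not use $s(\cdot)$, $p$, $q$, $\sigma$ or $p_X$, and
\[
R(\hat f_{\rm ad},\F)\lesssim\Rn .
\]
\item[(iii)] Suppose that $p_X$ is bounded away from zero on $\{s\le s_*+u\}$ for some $u>0$. Then, with the infimum over all estimators,
\[
\inf_{\hat f}R(\hat f,\F)\asymp\Rn .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $M(\sqrt n)=n^{\tau/2-o(1)}$, we have $\log W\asymp\log n$ and $W^2\log W\asymp M(\sqrt n)$. By \eqref{scale}, the number $T$ in Theorem~\ref{thm:approx} satisfies $T\asymp\sqrt n$. Apply Lemma~\ref{lem:oracle} with $\delta=1/n$. Theorem~\ref{thm:approx}, the bound \eqref{cover} and the boundedness of $p_X$ give
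\[
R(\hat f,\F)\lesssim\frac{M(T)}{T^2}+\frac{W^2\log n}{n}+\frac1n\lesssim\Rn .
\]

(ii) Condition on the first half and apply Lemma~\ref{lem:oracle} to the at most $n^2+3$ candidates. After taking expectations, the risk is bounded by a constant times the smallest risk of a candidate, plus $O(\log n/n)$. By (i) and \eqref{scale}, one candidate has risk $O(\Rn)$. Finally, $\log n=o(M(\sqrt n))$.

(iii) We may assume $u\le u_0$. Apply Lemma~\ref{lem:assouad} to the system of Theorem~\ref{thm:cube}(i) with $T=\sqrt n$, taking $a$ to be a small constant times $n^{-1/2}$. This gives the lower bound, and (i) gives the upper bound.
\end{proof}

\subsection{Explicit evaluation of the improvement}

\begin{corollary}\label{cor:power}
Suppose that $|\{s\le s_*+u\}|\asymp u^a$ for small $u>0$, where $a>0$. Then
\[
M(T)\asymp T^\tau(\log T)^{-a\theta},\qquad\Rn\asymp\rho_n(\log n)^{-a\theta}.
\]
In particular, for \eqref{power}, the rate $\Rn$ has the order \eqref{new}, uniformly in $c\in\Omega$.
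\end{corollary}
\begin{proof}
We have $\tau-\tau_i\asymp s_i-s_*\asymp2^{-i/a}$. By \eqref{mi}, for some $c_2>0$,
\[
M(T)\le T^\tau\sum_i2^{-\theta i}\exp(-c_22^{-i/a}\log T)\lesssim T^\tau(\log T)^{-a\theta}.
\]
If $2^i\asymp(\log T)^a$, the single term $m_i=2^{-\theta i}T^\tau(2^{i/p}T)^{\tau_i-\tau}$ has this order. For \eqref{power}, the hypothesis holds with $a=d/\alpha$, uniformly in $c$.
\end{proof}

\begin{remark}
The ratio of the earlier bound \eqref{old} to the exact rate \eqref{new} is
\[
(\log n)^{\frac{6s_*}{2s_*+d}}\cdot(\log n)^{\frac{d^2(1-2/p)_+}{(2s_*+d)\alpha}}\cdot(\log\log n)^{\frac{2d(s_*-\nu)}{(2s_*+d)\alpha}}.
\]
Only the first factor comes from the complexity of the network. The other two come from the approximation scheme. For $p>2$, the second factor is the largest when $\alpha$ is small or $d$ is large.
\end{remark}

For log-H\"older functions, the supremum that defines $M$ can always be evaluated.

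\begin{theorem}\label{thm:closed}
Let $s$ be log-H\"older continuous, and define $\kappa\in[1,\infty]$ by $1/\kappa=(1-\tau/q)_+$. Then
\[
\Rn\asymp\Bigl\|\Bigl(2^{-i(1-\tau_i/p)}\,n^{-\frac{2s_i}{2s_i+d}}\Bigr)_{i\ge0}\Bigr\|_{\ell_\kappa}.
\]
\end{theorem}
\begin{proof}
We must show that $M(T)\asymp\|(m_i)\|_{\ell_\kappa}$. With suprema over nonnegative $b$ in the unit ball of $\ell_q$,
\[
M(T)=\sup_b\sum_im_ib_i^{\tau_i}\ge\sup_b\sum_im_ib_i^\tau=\|(m_i)\|_{\ell_\kappa}.
\]
For the converse, put $t=\log T$ and $m^*=\sup_im_i$. A cube of volume $2^{-i}$ containing a minimizer of $s$ shows that $\tau-\tau_i\lesssim1/i$. Taking $i=\lceil\sqrt t\,\rceil$ in \eqref{mi} gives $m^*\ge T^\tau e^{-C_1\sqrt t}$ for some constant $C_1$.

By \eqref{mi}, the indices with $i>t$ or $\tau-\tau_i>C_1/\sqrt t$ therefore contribute $O(m^*)$ to $\sum_im_ib_i^{\tau_i}$. So do the indices $i\le t$ with $b_i^{\tau_i}\le1/t$. Every other index satisfies
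\[
b_i^{\tau_i-\tau}\le t^{C_1/(\tau_0\sqrt t)}\lesssim1 .
\]
Hence $\sum_im_ib_i^{\tau_i}\lesssim m^*+\sum_im_ib_i^\tau\lesssim\|(m_i)\|_{\ell_\kappa}$.
\end{proof}

In the next example, the gain over $\rho_n$ exceeds every power of $\log n$, and the rate depends on $q$.

\begin{corollary}
Let $s(x)=s_*+\beta/\log_2(2/x_1)$ with $\beta>0$, extended continuously to $x_1=0$. Then
\[
\Rn\asymp\rho_n\;2^{-\frac{\sqrt{8\theta d\beta\log_2n}}{2s_*+d}}\;(\log n)^{\frac14(1-\tau/q)_+}.
\]
\end{corollary}
\begin{proof}
This function is log-H\"older continuous, and $s_i=s_*+\beta/(i+1)$. Put $\beta'=2\beta/(2s_*+d)$, $y_i=i+1+\beta'$ and $Z=\tau\beta'\log_2T$. Then $\tau-\tau_i=\tau\beta'/y_i$. With $\bar y=\sqrt{Z/\theta}$, we obtain
\[
m_i\asymp T^\tau2^{-\theta y_i-Z/y_i}=T^\tau2^{-2\sqrt{\theta Z}}\,2^{-\theta(y_i-\bar y)^2/y_i}.
\]
The last factor has Gaussian decay on the scale $\sqrt{\bar y}$ for $y_i\le2\bar y$, and it is at most $2^{-\theta y_i/4}$ for $y_i>2\bar y$. Its $\ell_\kappa$ norm thus has order $\bar y^{1/(2\kappa)}\asymp Z^{1/(4\kappa)}$. Set $T=\sqrt n$ and use Theorem~\ref{thm:closed}.
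\end{proof}

\begin{remark}[the log-H\"older modulus cannot be weakened]
Let $d=1$, $p=q=\infty$, and let $P_X$ be uniform. Take an increasing concave modulus of continuity $\phi$ with $s_*+\phi(1)<1$ and $\phi(t)\log(1/t)\to\infty$ as $t\to0$. For every $k\ge3$, remove from $[0,1]$ the open intervals of radius $4^{-k}$ about the midpoints of the members of $\D_k$. The remaining set $E$ has measure at least $1/2$. The function $s=s_*+\phi(\operatorname{dist}(\cdot,E))$ has modulus $\phi$, and Definition~\ref{def:M} gives $\Rn\asymp\rho_n$.

However, $s\ge s_*+\phi(4^{-k})$ at those midpoints. The continuous version of any $f\in\F$ therefore oscillates by at most $2\cdot2^{-ks_*-k\phi(4^{-k})}=o(2^{-ks_*})$ on each member of $\D_k$. The piecewise constant projection estimator has error $o(2^{-2ks_*})+O(2^k/n)$, which is $o(\rho_n)$ for a suitable $k$. So Theorem~\ref{thm:main}(iii) fails for this $s$.
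\end{remark}

\section{Superiority to linear estimators for all $p$}
An estimator is linear if it has the form $\hat f(x)=\sum_iY_ih_i(x,X_1,\ldots,X_n)$ with measurable $h_i$. Kernel ridge regression is an example. Let $\F_c$ be the class $\F$ for the smoothness function \eqref{power}. Following \citet{TS}, we treat $c$ as unknown and put $\mathcal G=\bigcup_{c\in\Omega}\F_c$. In this section, $P_X$ is uniform and $\Rn$ denotes the expression \eqref{new}. Since all constants are uniform in $c$, Theorem~\ref{thm:main} and Corollary~\ref{cor:power} give $R(\hat f_{\rm ad},\mathcal G)\asymp\Rn$.

\begin{theorem}\label{thm:linear}
For all $0<p,q\le\infty$, $\alpha,\beta>0$ and $s_*>\nu$,
\[
\inf_{\hat f:\,\mathrm{linear}}R(\hat f,\mathcal G)\gtrsim\Rn\,(\log n)^{\frac{2s_*d}{(2s_*+d)\alpha}}.
\]
If $p\ge2$, the two sides have the same order.
\end{theorem}
We prove this in Appendix~\ref{app:linear}.

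\begin{remark}
For $p<2$, \citet[Theorem 5.1]{TS} obtain a polynomially larger lower bound on the class without the constraint $\|f\|_\infty\le F$. The new cases of separation are $p>2$, and $p=2$ with $\alpha\ge d/3$. For $p>2$, they anticipated an advantage at realistic sample sizes when $p$ is near $2$ and $\alpha$ is small. Theorem~\ref{thm:linear} shows that the advantage holds asymptotically and needs neither restriction.
\end{remark}

\section*{Related work}
The closest work is \citet{TS}, from which we take the function space, the network class and the comparison with linear estimators. Its results are cited by their numbers in the arXiv version. \citet{GNS} and \citet{PR} studied locally varying H\"older smoothness in one-dimensional density estimation. \citet{LL} studied Riemann--Liouville operators of variable order on $[0,1]$. For an order with a power-type minimum, their entropy numbers contain the logarithmic exponent that Theorem~\ref{thm:approx} and Corollary~\ref{cor:power} yield when $d=1$.

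For constant smoothness, \citet{Sie} and \citet{Yan} proved optimal or nearly optimal approximation rates for networks on Besov spaces. \citet{OB} and \citet{Nag} obtained regression rates without logarithms, for univariate Lipschitz balls and for H\"older balls respectively. Their principle is that each parameter must carry about $\log W$ bits at fixed depth, and we follow it. The underlying techniques of digit extraction and of storing $W^2$ values at width $W$ are known; see \citet{BMM} and \citet{SYZ}.

Coding an adaptive tree with a bounded number of bits per node on average is an idea of \citet{CDDD}. Cutting a tree into small blocks that share a table comes from data structures \citep{ADKF,GRR}. The proof of Theorem~\ref{thm:linear} uses the quadratic hull idea of \citet{DLM} and \citet{DJ}.

\section*{Conclusion}
Under Assumption~\ref{ass}, the minimax rate on the variable exponent Besov space depends on $s(x)$ only through the distribution of its values. Deep learning attains this rate up to a constant, even when $s(x)$ is unknown. For the family \eqref{power} with an unknown center, no linear estimator does so. Our estimators are global minimizers of the empirical risk, and we have not addressed whether gradient methods reach the same rate.

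\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Put $e_p(Q)=\inf_{P\in\mathcal P}\|f-P\|_{L_p(Q)}$. We use Whitney's inequality with the averaged modulus of smoothness \citep{DP,DS}. For $Q\in\D_k$ and $0<p<\infty$, it states that
\[
e_p(Q)^p\le C(d,r,p)\,2^{kd}\int_{\|h\|_\infty\le2^{-k}}\int_{\{x:\ x,\,x+rh\in Q\}}|\Delta_h^rf(x)|^p\,dx\,dh .
\]
For $p=\infty$, it bounds $e_\infty(Q)$ by a constant times the supremum over the same $h$ of the corresponding $L_\infty$ norm. Since $s_Q\le s(x)$ on $Q$, we obtain
\begin{equation}\label{whit}
\bigl\|\bigl(2^{ks_Q}e_p(Q)\bigr)_{Q\in\D_k}\bigr\|_{\ell_p}\lesssim w_k(f).
\end{equation}

(i) Suppose $p\ge2$. H\"older's inequality gives $e(Q)\le|Q|^{1/2-1/p}e_p(Q)$. Thus $a_k\lesssim w_k(f)$, and \eqref{discrete} proves the claim.

(ii) Suppose $p<2$. Let $S_j$ agree on each $R\in\D_j$ with a best $L_p(R)$ approximation of $f$ from $\mathcal P$. By \eqref{whit}, $S_j\to f$ in $L_p$, so a subsequence converges almost everywhere. Scaling and the equivalence of quasi-norms in finite dimension give
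\[
\|S_{j+1}-S_j\|_{L_2(R)}\lesssim2^{j\nu}\|S_{j+1}-S_j\|_{L_p(R)}\lesssim2^{j\nu}e_p(R)\qquad(R\in\D_j).
\]
For $Q\in\D_k$, Fatou's lemma and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ then yield
\[
e(Q)\le\sum_{j\ge k}\|S_{j+1}-S_j\|_{L_2(Q)}\lesssim\sum_{j\ge k}2^{j\nu}\Bigl(\sum_{R\in\D_j,\,R\subset Q}e_p(R)^p\Bigr)^{1/p}.
\]
For these $R$, we have $ks_Q\le js_R-(j-k)s_*$. Therefore
\[
2^{k(s_Q-\nu)}e(Q)\lesssim\sum_{j\ge k}2^{-(j-k)(s_*-\nu)}\Bigl(\sum_{R\in\D_j,\,R\subset Q}\bigl(2^{js_R}e_p(R)\bigr)^p\Bigr)^{1/p}.
\]
Taking the $\ell_p$ quasi-norm over $Q$ and using \eqref{whit}, we get
\[
a_k^{\bar p}\lesssim\sum_{j\ge k}\bigl(2^{-(j-k)(s_*-\nu)}w_j(f)\bigr)^{\bar p}.
\]
Since $s_*>\nu$, the claim follows from \eqref{conv} and \eqref{discrete}.\qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Let $J\ge2$ be a power of two. We call a map \emph{$J$-computable} if it agrees on its domain with a ReLU network of depth $O(1)$, width $O(J)$ and parameters of size $J^{O(1)}$. Values can be carried through layers by $y=\eta(y)-\eta(-y)$. The property is therefore preserved when a bounded number of maps are composed or run in parallel.

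\begin{lemma}\label{lem:ops}
Fix $a\in\mathbb N$ and put $D=J^a$. The following maps are $J$-computable, with constants that depend only on $a$:
\begin{itemize}
\item[(i)] the base-$J$ digits of $\lfloor y\rfloor$, for $y\in[0,D)$ with fractional part at most $1-1/D$;
\item[(ii)] any $h:\{0,\ldots,D\}\to[-D,D]$ with at most $aJ^2$ jumps, that is, points $z$ with $h(z)\ne h(z-1)$;
\item[(iii)] the product of two integers in $[-D,D]$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $H(u)=\eta(Du+1)-\eta(Du)$ equals $1$ for $u\ge0$ and $0$ for $u\le-1/D$.

(i) The leading digit is $\sum_{t=1}^{J-1}H(y-tJ^{a-1})$. Subtract $J^{a-1}$ times this digit and repeat. The fractional part does not change.

(ii) Split the domain into consecutive integer intervals $[t_{i,j},t_{i,j+1})$, possibly empty, on which $h$ takes a constant value $h_{i,j}\in[-D,D]$. Here $1\le i\le(a+1)J$, $1\le j\le J$ and $t_{i,J+1}=t_{i+1,1}$. On input $z$, the first layer computes
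\[
u_i=H(z-t_{i,1})-H(z-t_{i,J+1}).
\]
Exactly one $u_i$ is $1$, and the others vanish. The $O(J)$ linear forms $t_j=\sum_iu_it_{i,j}$ and $h_j=\sum_iu_ih_{i,j}$ thus return the data of the group that contains $z$. The next layer computes $v_j=H(z-t_j)-H(z-t_{j+1})$. Again exactly one $v_j$ is $1$ and the others vanish, so
\[
h(z)=\sum_{j=1}^J\eta(h_j+2Dv_j-D)-D .
\]

(iii) Since $yz=(y+D)(z+D)-D(y+z)-D^2$, we may assume, after increasing $a$, that both factors lie in $[0,D)$ and $a\ge2$. Expand them in base $J$ by (i). The product of two digits $y',z'$ is a function of $Jy'+z'\in\{0,\ldots,J^2-1\}$, so (ii) applies to it. A linear combination of these $a^2$ products is $yz$.
\end{proof}

We now prove the upper bound in the theorem. Let $T$ be large and assume first that $M(T)\le J^2\log J$. Since $M(T)\ge T^{\tau_0}$, we have $T\le J^{O(1)}$. Fix $f\in\F$.

\medskip\noindent\emph{Step 1: a piecewise polynomial with a short code.}
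The quantity $e(Q)$ increases with $Q$, so $\mathcal I_T$ contains the ancestors of its members. Let $\mathcal T$ be the tree consisting of $\Omega$ and all children of members of $\mathcal I_T$. Its leaves partition $\Omega$ and satisfy $e(Q)\le1/T$. By Theorem~\ref{thm:count}, $\#\mathcal T\lesssim M(T)$, and all levels in $\mathcal T$ are at most some $K_0=O(\log J)$. The same theorem and \eqref{scale} give
\begin{equation}\label{logsum}
\sum_{Q\in\mathcal I_T}\lceil\log_2(Te(Q))\rceil=\sum_{j\ge0}\#\mathcal I_{2^{-j}T}\lesssim\sum_{j\ge0}2^{-j\tau_0}M(T)\lesssim M(T).
\end{equation}

Fix an $L_2(\Omega)$-orthonormal basis of $\mathcal P$. Translation and dilation turn it into an $L_2(Q)$-orthonormal basis $(\phi_{Q,j})_j$, whose elements we regard as polynomials on $\mathbb R^d$. Write $Q'$ for the parent of $Q$, and put $P_{\Omega'}=0$. From the root downwards, define
\begin{equation}\label{recur}
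P_Q=P_{Q'}+T^{-1}\sum_jv_{Q,j}\phi_{Q,j},
\end{equation}
where $v_{Q,j}$ is an integer nearest to $T\int_Q(f-P_{Q'})\phi_{Q,j}$. We call the vector $v_Q$ the label of $Q$. Each coefficient of $P_Q$ in the basis $(\phi_{Q,j})_j$ is within $1/T$ of that of the orthogonal projection of $f$. Hence
\begin{equation}\label{quant}
\|f-P_Q\|_{L_2(Q)}\le e(Q)+r^{d/2}/T .
\end{equation}
Let $g$ equal $P_Q$ on each leaf $Q$. Then $\|f-g\|_2^2\lesssim M(T)/T^2$.

By \eqref{quant} for the parent, $\|v_Q\|_\infty\lesssim Te(Q')$ for $Q\ne\Omega$. Also $\|v_\Omega\|_\infty\lesssim T$. Fix a binary prefix code for integer vectors $v$ with word lengths $O(\log(2+\|v\|_\infty))$. Define the cost of $Q$ as $2^d$ plus the length of the word for $v_Q$. By \eqref{logsum}, the total cost of $\mathcal T$ is $O(M(T))=O(J^2\log J)$.

\medskip\noindent\emph{Step 2: blocks and patterns.}
Proceed from the leaves to the root. Define the load of $Q$ as its cost plus the loads of its unmarked children. Mark $Q$ if its load exceeds $2^{-d}\log_2J$, or if $Q=\Omega$.

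The block of a marked cube $R$ consists of the $Q\in\mathcal T$ for which $R$ is the smallest marked cube containing $Q$. The blocks partition $\mathcal T$, and the total cost of a block equals the load of its marked cube. There are therefore $O(J^2)$ marked cubes. Each unmarked child of $R$ has load at most $2^{-d}\log_2J$. Thus the unmarked cubes of a block have total cost at most $\log_2J$, and a block has $O(\log J)$ cubes.

The pattern of $R$ consists of the level of $R$, together with the labels and the positions relative to $R$ of the unmarked cubes in its block. To count patterns, traverse the block depth first. For each cube, write $2^d$ bits that say which of its children belong to the block. For each unmarked cube, also write the word for its label. This string has length at most $2^d+\log_2J$. Together with the level, it determines the pattern. Hence there are $O(J\log J)$ patterns, and we number them consecutively from zero.

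Let $x_R$ be the lower corner of $R$, and let $Q$ be in the block of $R$. By \eqref{recur}, $P_Q-P_R$, as a polynomial in $x-x_R$, is determined by the pattern of $R$ and the relative position of $Q$.

\medskip\noindent\emph{Step 3: two tables.}
For $x\in\Omega$, let $Q$ be the leaf that contains $x$, and let $R$ be the smallest marked cube that contains $x$. Then $Q$ is the smallest cube in the block of $R$ that contains $x$. Write
\begin{equation}\label{eval}
g(x)=\sum_{\zeta\in\{0,\ldots,r-1\}^d}(A_\zeta+B_\zeta)(x-x_R)^\zeta,
\end{equation}
where the $A_\zeta$ are the coefficients of $P_R$ and the $B_\zeta$ are those of $P_Q-P_R$. Every $S\in\mathcal T$ has level at most $K_0$ and satisfies $\|P_S\|_{L_2(S)}\lesssim1$. So these coefficients have size $J^{O(1)}$.

Let $K\ge K_0$ be a sufficiently large constant integer multiple of $\log_2J$, and put $y=\lfloor2^Kx\rfloor$ coordinatewise. Round $A_\zeta$ and $B_\zeta$ down to $2^{-K}\mathbb Z$, and replace $x$ by $2^{-K}y$. This changes \eqref{eval} by at most $J^{O(1)}2^{-K}$, with an exponent independent of $K$. We choose $K$ so that this error is at most $1/T$ and $d2^{-K}\le T^{-2}$. Call the resulting function $\bar g$.

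By Lemma~\ref{lem:ops}(i), the base-$J$ digits of $y$ are $J$-computable outside a set of $x$ of measure at most $d2^{-K}$. Write $y_i=\sum_ty_{i,t}2^t$ in binary, and interleave the bits:
\[
z=\sum_{i=1}^d\sum_{t=0}^{K-1}y_{i,t}2^{dt+i-1}.
\]
This is a sum of boundedly many functions of single base-$J$ digits, so it is $J$-computable by Lemma~\ref{lem:ops}(ii). Every $S\in\mathcal T$ corresponds to an interval of values of $z$, whose first point we denote by $z_S$. For $S\subset R$, the offset $z_S-z_R$ depends only on $x_S-x_R$.

The first table maps $z$ to $z_R$, $2^Kx_R$, the pattern number $\pi$ of $R$, and the integers $\lfloor2^KA_\zeta\rfloor$. It jumps only at endpoints of the intervals of marked cubes, so it has $O(J^2)$ jumps.

The second table maps the key $\pi2^{Kd}+z-z_R$ to the integers $\lfloor2^KB_\zeta\rfloor$. To define it, take for each pattern and each offset within its root the smallest cube of the block that contains this offset. By Step 2, the pattern and this cube determine the $B_\zeta$. All other keys are mapped to zero. Each pattern causes $O(\log J)$ jumps, so the table has $O(J\log^2J)=O(J^2)$ jumps.

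Both tables are $J$-computable by Lemma~\ref{lem:ops}(ii). The value $\bar g(x)$ is a fixed linear combination of boundedly many products of the integers $\lfloor2^KA_\zeta\rfloor+\lfloor2^KB_\zeta\rfloor$ and $y_i-2^K(x_R)_i$. By Lemma~\ref{lem:ops}(iii), $\bar g$ is $J$-computable outside the exceptional set. Let $\tilde f$ be the output of this network, clipped to $[-F,F]$. Since $\|f\|_\infty\le F$,
\[
\|f-\tilde f\|_2^2\le2\|f-g\|_2^2+2T^{-2}+4F^2T^{-2}\lesssim M(T)/T^2 .
\]

\medskip\noindent\emph{Step 4: parameters and width.}
Suppose that the network has depth $L_1$ and parameters bounded by $J^a$, where $L_1$ and $a$ are constant integers. Divide its $j$-th matrix by $J^a$ and its $j$-th bias by $J^{aj}$. All parameters are now in $[-1,1]$, and by homogeneity the output is divided by $J^{aL_1}$. We restore it with $aL_1$ further layers, each of which computes
\[
Jt=\sum_{i=1}^J\eta(t)-\sum_{i=1}^J\eta(-t).
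\]
After padding with identity layers and zero units, we have $\tilde f\in\Psi(L,W)$ for all $L\ge L_0$ and $W\ge C_2J$, where $L_0$ and $C_2$ are constants.

Now let $W$ and $T$ be as in the theorem, and let $J$ be the largest power of two with $C_2J\le W$. By \eqref{scale}, there is a constant $c_3\in(0,1)$ such that $M(c_3T)\le J^2\log J$. The construction with $c_3T$ in place of $T$ proves the upper bound.

\medskip\noindent\emph{Step 5: the lower bound.}
By \eqref{cover} and $\log T\lesssim\log W$, the class $\Psi(L,W)$ has a $T^{-1}$-net $\mathcal H$ with $\log\#\mathcal H\lesssim M(T)$. By \eqref{scale}, Theorem~\ref{thm:cube}(ii) applies to $\mathcal H$ with a large constant multiple of $T$. Some $f\in\F$ is therefore at distance $\gtrsim\sqrt{M(T)}/T$ from $\mathcal H$. Since $M(T)\to\infty$, the same holds for its distance from $\Psi(L,W)$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
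Choose an integer $l$ with $2^{l\alpha}\asymp\log n$, and put $v=2^{-ld}\asymp(\log n)^{-d/\alpha}$. Choose an integer $k$ with
\[
2^{k(s_*+d/2)}\asymp\sqrt n\,v^{1/2-1/p}.
\]
Then $k\asymp\log n$, $l=o(k)$, and
\[
\frac{2^{kd}}n\asymp2^{-2ks_*}v^{1-2/p}\asymp\Rn(\log n)^{\frac{2s_*d}{(2s_*+d)\alpha}}.
\]

\medskip\noindent\emph{Lower bound.}
Draw $A$ uniformly from $\D_l$, and independently draw independent uniform signs $\xi_j$. For a small constant $c_4>0$, consider the two random functions
\[
f_1=\frac{c_4}{\sqrt{nv}}\sum_{j\in\Lambda_{k,l}(A)}\xi_j\psi_{k,j},\qquad
f_2=\frac{c_4}{\sqrt n}\sum_{j\in\Lambda_{k,l}(\Omega)}\xi_j\psi_{k,j}.
\]
If $c\in A$, then \eqref{power} satisfies $\sup_As\le s_*+O(1/k)$. Lemma~\ref{lem:block} gives
\[
\|f_1\|_\infty\lesssim\Bigl(\frac{2^{kd}}{nv}\Bigr)^{1/2}\to0,\qquad
\|(w_m(f_1))_m\|_{\ell_q}\lesssim\frac{c_4}{\sqrt{nv}}\,2^{k(s_*+d/2)}v^{1/p}\asymp c_4 .
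\]
So every realization of $f_1$ belongs to $\mathcal G$.

The coefficient vectors of $f_1$ and $f_2$, indexed by $\Lambda_{k,l}(\Omega)$, both have mean zero and covariance $c_4^2/n$ times the identity. Let $\hat f$ be linear, and fix $x$, the design and the noise. Then $\hat f(x)-f^\circ(x)$ is an affine function of the coefficients of $f^\circ$. Its square therefore has the same mean for $f^\circ=f_1$ and for $f^\circ=f_2$. By Tonelli's theorem, the two average risks are equal. Lemma~\ref{lem:assouad}, applied to $f_2$, gives
\[
R(\hat f,\mathcal G)\gtrsim\#\Lambda_{k,l}(\Omega)/n\asymp2^{kd}/n .
\]

\medskip\noindent\emph{Upper bound for $p\ge2$.}
Let $\bar r$ be the largest value of $r$ as $c$ ranges over $\Omega$. Let $(\varphi_j)$ be an orthonormal basis of the piecewise polynomials on $\D_k$ of degree less than $\bar r$ in each variable. The estimator
\[
\hat f=\sum_j\Bigl(\frac1n\sum_{i=1}^nY_i\varphi_j(X_i)\Bigr)\varphi_j
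\]
is linear, and its integrated variance is at most $(F^2+\sigma^2)\bar r^d2^{kd}/n$. For $f^\circ\in\F_c$, its squared bias is at most $\sum_{Q\in\D_k}e(Q)^2$. Put $1/p'=1/2-1/p$. For \eqref{power}, all cubes are regular if $C_0$ is large enough. H\"older's inequality and Lemma~\ref{lem:local} thus give
\[
\sum_{Q\in\D_k}e(Q)^2\le a_k^2\,\bigl\|\bigl(2^{-ks_Q}|Q|^{1/p'}\bigr)_{Q\in\D_k}\bigr\|_{\ell_{p'}}^2
\lesssim\|2^{-ks(\cdot)}\|_{p'}^2\lesssim2^{-2ks_*}k^{-\frac d\alpha(1-\frac2p)}\asymp\frac{2^{kd}}n ,
\]
uniformly in $c$. This matches the lower bound.\qed

\end{document}
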